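\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the targets for which the harmonic Rayleigh--Ritz method misses an eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\lambda,x)$ be a simple eigenpair of an $n\times n$ matrix $A$, let $\K$ be a search subspace, and let $\eps=\tan\angle(x,\K)$. In [G.~Wu, \emph{On the convergence of harmonic Ritz vectors and harmonic Ritz values}, arXiv:1603.01785], convergence as $\eps\to0$ rests on a \emph{uniform separation condition}, which keeps the target $\tau$ at a distance much larger than $\eps$ from $\lambda$. We ask which of the excluded targets actually fail. Fix $A$, a small neighborhood of $\lambda$, and a small $\rho>0$. We show that, as $\eps\to0$, the targets in this neighborhood that give no harmonic Ritz value within $\rho$ of $\lambda$ form a set of diameter $O(\eps^2/\rho)$. Hence, of any two targets in the neighborhood whose distance \emph{from each other} is much larger than $\eps^2$, one gives a convergent harmonic Ritz pair. In a natural normalization, the leading constant in the diameter bound is $16$. It comes from the elliptic modular function and is the best constant valid for all matrices and subspaces. We also locate the failing targets. Finally, for $n\ge3$, we prove that some harmonic Ritz vector converges whenever $\eps\to0$ and $\tau\to\lambda$ if and only if $A$ is normal with its spectrum on a circle or a line.
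\end{abstract}

\section{Introduction}

The harmonic Rayleigh--Ritz method is a standard way to extract interior eigenpairs of a large matrix $A\in\mathbb{C}^{n\times n}$ from a subspace $\K$ of dimension $m$ \cite{Mor,Paige,Stewart}. For a target $\tau\in\mathbb{C}$, a harmonic Ritz pair $(\theta,\widetilde x)$ is defined by
\begin{equation}\label{pg}
0\ne\widetilde x\in\K,\qquad (A-\theta I)\widetilde x\ \perp\ (A-\tau I)\K .
\end{equation}
With an orthonormal basis $V$ of $\K$, this becomes
\begin{equation}\label{pencil}
Bq=\mu Cq,\qquad B=V^*(A-\tau I)^*V,\quad C=V^*(A-\tau I)^*(A-\tau I)V,
\end{equation}
where $\widetilde x=Vq$ and $\theta=\tau+1/\mu$. If $\mu=0$, we still call $\widetilde x$ a harmonic Ritz vector, and its harmonic Ritz value is infinite.

Let $(\lambda,x)$ be a simple eigenpair with $\|x\|=1$, and put $\eps=\tan\angle(x,\K)$. One would like to use the best available estimate of $\lambda$ as the target. However, Jia \cite{Jia} showed that the method can miss $\lambda$ when $\tau$ is very close to it. Wu \cite{Wu} removed the assumption of \cite{Chen,Jia} that $B^{-1}$ stays bounded, and worked instead under the \emph{uniform separation condition}
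\begin{equation}\label{usc}
\sigma_{\min}(A-\tau I)\gg\|A-\tau I\|\sin\angle(x,\K).
\end{equation}
For a fixed matrix and $\tau$ near $\lambda$, this means $|\tau-\lambda|/\eps\to\infty$. It therefore excludes every target that is as accurate as the subspace itself.

In this paper we fix the subspace and ask \emph{how large the set of failing targets is, and where it lies}. Let $d(\tau)$ be the distance from $\lambda$ to the nearest harmonic Ritz value for the target $\tau$. With $\delta$ the separation of $\lambda$ defined in \eqref{schur} below, put
\[
\T=\{\tau:|\tau-\lambda|\le\delta/5\},\qquad E_\rho=\{\tau\in\T: d(\tau)\ge\rho\}\quad(0<\rho\le\delta/4).
\]
We call $E_\rho$ the \emph{blind spot} of $\K$. For fixed $A$ and $\rho$ and small $\eps$, we obtain three answers.

First, the blind spot has diameter $O(\eps^2/\rho)$ (Theorem \ref{two}). Thus separation of one target from the unknown $\lambda$ can be replaced by a much weaker separation of two targets from each other. The leading constant $16$ in our bound is optimal over all matrices and subspaces (Theorem \ref{sharp}). Second, the blind spot lies within $O(\eps^2\log(1/\eps))$ of an explicit point $c$ (Theorem \ref{loc}). Unless $x$ is also a left eigenvector, it can lie at a distance of order $\eps$ from $\lambda$. So the order in \eqref{usc} cannot be improved in general, although nearly all targets in a disc of radius $\eps$ about $\lambda$ lie outside $E_\rho$. Third, for $n\ge3$, the matrices for which some harmonic Ritz \emph{vector} converges however $\tau$ approaches $\lambda$ are exactly the normal matrices with spectrum on a circle or a line (Theorem \ref{char}).

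We use the Euclidean norm, write $*$ for the conjugate transpose, and assume $0<\eps<\infty$. Choose $X$ so that $[x,\,X]$ is unitary, and write
\begin{equation}\label{schur}
[x,\,X]^*(A-\lambda I)[x,\,X]=\begin{bmatrix}0&w^*\\0&R\end{bmatrix},\qquad
\delta=\sigma_{\min}(R),\qquad \chi=\sqrt{1+\|R^{-*}w\|^2}.
\end{equation}
Here $\chi$ is the usual condition number of $\lambda$, and $\chi=1$ exactly when $x$ is also a left eigenvector. Since $x\notin\K$, the matrix $C$ is positive definite for all $\tau\in\T$, including $\tau=\lambda$. We measure the quality of $\K$ by
\begin{equation}\label{eta}
\eta=\min\{\|X^*(A-\lambda I)y\|:\ y\in\K,\ x^*y=1\},\qquad \nu=\chi\eta,
\end{equation}
and we put $c=x^*Ay_0$, where $y_0$ is the minimizer. Because $X^*(A-\lambda I)=RX^*$, we have
\[
\delta\eps\le\eta\le\|R\|\eps .
\]
For a fixed matrix, $\eps$, $\eta$ and $\nu$ therefore have the same order. \emph{In all proofs and derivations we replace $A$ by $(A-\lambda I)/\delta$, so that $\lambda=0$ and $\delta=1$.} The points $\tau,\theta,c$ undergo the same shift and scaling, and $\eta,\nu,\rho$ are divided by $\delta$.

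\section{Some related work}

The closest results are those of Wu. The following one extends a bound of Vecharynski \cite{Vec} from Hermitian to general matrices.

\begin{theorem}[{\cite[Section 3]{Wu}}]
Let $S=A-\tau I$ be nonsingular, and let $\widetilde x$ be a harmonic Ritz vector with a finite harmonic Ritz value. Let $\Pi$ be the orthogonal projector onto $S\K$, and let $\widehat G$ be the compression of $S^{-1}$ to the orthogonal complement of $S\widetilde x$ in $S\K$. Then
\[
\sin\angle(x,\widetilde x)\le\kappa(S)\sqrt{1+\frac{\|\Pi S^{-1}(I-\Pi)\|^2}{\sigma_{\min}\big(\widehat G-(\lambda-\tau)^{-1}I\big)^2}}\ \sin\angle(x,\K),
\]
where $\kappa(S)=\|S\|\|S^{-1}\|$, provided that the denominator is nonzero.
\end{theorem}

The bound on harmonic Ritz values in \cite[Section 4]{Wu} also contains the factor $\kappa(S)\sin\angle(x,\K)$, which does not tend to zero when $|\tau-\lambda|=O(\eps)$. Sleijpen and van den Eshof \cite{SE} studied the influence of a real target for real symmetric matrices, and compared harmonic with refined Ritz vectors. Lemma \ref{trace} below is a comparison of this type, and we claim no novelty for its real symmetric case. More recently, Shao \cite{Shao} obtained $O(\eps)$ errors with high probability by using a Gaussian test space. Our subject is the unmodified condition \eqref{pg}, and our bounds are deterministic.

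For $m=1$ the answer to our question is classical; see \cite{Mor,Stewart}. If $\K$ is spanned by a unit vector $y$ and $\sigma=y^*Ay$, then \eqref{pg} reads
\begin{equation}\label{one}
(\theta-\sigma)\,\overline{(\tau-\sigma)}=-\|Ay-\sigma y\|^2 .
\end{equation}
Hence $|\theta-\sigma|\ge\rho$ on a disc of targets of diameter $2\|Ay-\sigma y\|^2/\rho$. For larger $m$ and nonnormal $A$, the equation for $\theta$ contains further terms. Near the blind spot these can dominate the terms in \eqref{one}, as Example \ref{ex} shows. We handle them with a theorem of Hurwitz \cite{Hur}, whose sharp constant is due to Carath\'eodory; see \cite[Chapter VI]{Neh}.

\begin{theorem}\label{hur}
Let $h$ be holomorphic in $|z|<1$. Suppose that $h$ vanishes at $0$ and nowhere else, and that $h$ omits the value $1$. Then $|h'(0)|\le16$. The elliptic modular function
\[
J(z)=16z\prod_{j\ge1}\Big(\frac{1+z^{2j}}{1+z^{2j-1}}\Big)^8
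\]
satisfies these hypotheses and attains equality.
\end{theorem}

\section{A scalar equation for harmonic Ritz values}

In this section we derive the analogue of \eqref{one} for an arbitrary subspace. Put $T=R^{-1}$, so that $\|T\|=1$. The map $y\mapsto RX^*y$ is injective on $\K$. If the columns of $W\in\mathbb{C}^{(n-1)\times m}$ form a basis of its range, then there is a nonzero $b\in\mathbb{C}^m$ such that
\begin{equation}\label{param}
\K=\{y(q):q\in\mathbb{C}^m\},\qquad y(q)=(b^*q)\,x+XTWq .
\end{equation}
Conversely, any $W$ of full column rank and any $b\ne0$ define a subspace with $0<\eps<\infty$. Set
\[
a=-W^*T^*w,\qquad G(\theta,\tau)=W^*(I-\tau T)^*(I-\theta T)W .
\]
By \eqref{schur},
\[
(A-\theta I)y(q)=-\big((a+\bar\theta b)^*q\big)\,x+X(I-\theta T)Wq .
\]
Hence $(\theta,y(q))$, with $q\neq 0$, is a harmonic Ritz pair if and only if
\begin{equation}\label{rank1}
\big[G(\theta,\tau)+(a+\bar\tau b)(a+\bar\theta b)^*\big]q=0 .
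\end{equation}
Taking determinants gives the following lemma.

\begin{lemma}\label{sec}
If $G(\theta,\tau)$ is nonsingular, then $\theta$ is a harmonic Ritz value for the target $\tau$ if and only if
\[
\varphi(\theta,\tau):=1+(a+\bar\theta b)^*G(\theta,\tau)^{-1}(a+\bar\tau b)=0 .
\]
\end{lemma}

Except in Section \ref{secsharp}, we take $W$ orthonormal. Then \eqref{eta} minimizes $\|q\|$ subject to $b^*q=1$. So $\eta=1/\|b\|$, $y_0=y(q_0)$ with $q_0=\eta^2b$, and $c=-a^*q_0$. Define
\[
p(z)=\eta\begin{bmatrix}1\\a+\bar zb\end{bmatrix},\qquad r=\|p(c)\|,\qquad e_1=\frac{p(c)}{r},\qquad e_2=\begin{bmatrix}0\\\eta b\end{bmatrix}.
\]
Since $e_2^*p(c)=\eta^2b^*a+\bar c=0$, the vectors $e_1,e_2$ are orthonormal, and
\[
p(z)=re_1+\overline{(z-c)}\,e_2,\qquad \|p(z)\|^2=r^2+|z-c|^2 .
\]
From $\|a\|\le\sqrt{\chi^2-1}$ we obtain
\begin{equation}\label{rc}
\eta\le r,\qquad r^2+|c|^2=\|p(0)\|^2\le\nu^2,\qquad |c|\le\eta\sqrt{\chi^2-1}.
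\end{equation}
With $H=\diag(1,G^{-1})$, the function $F=\eta^2\varphi$ takes the form
\begin{equation}\label{F}
F(\theta,\tau)=p(\theta)^*Hp(\tau)=r^2+(\theta-c)\overline{(\tau-c)}+p(\theta)^*(H-I)p(\tau).
\end{equation}

Let $\omega=(1+|\theta|)(1+|\tau|)-1$, so that $\|G-I\|\le\omega$. For $|\theta|\le1/4$ and $|\tau|\le1/5$ we have $\omega\le1/2$. In this region Lemma \ref{sec} applies, $F$ is holomorphic in $\theta$ and in $\bar\tau$, and
\begin{equation}\label{Hb}
\|H-I\|\le\frac{\omega}{1-\omega},\qquad
\|\partial_\theta H\|\le\frac{1+|\tau|}{(1-\omega)^2},\qquad
\|\partial_{\bar\tau}H\|\le\frac{1+|\theta|}{(1-\omega)^2}.
\end{equation}

We record two numerical consequences. Suppose that $\nu\le1/100$ and $|\tau-c|\le r$. Then $|\tau|\le\sqrt2\nu$ and $\|p(\tau)\|\le\sqrt2r$. Moreover, $\omega\le0.27$ if $|\theta|\le1/4$, and $\omega\le2.85\nu$ if $|\theta-c|\le r$. Hence
\begin{align}
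\|H-I\|&\le0.37, &\|\partial_{\bar\tau}H\|&\le2.4 &&\text{if } |\theta|\le1/4,\label{mid}\\
\|H-I\|&\le3\nu, &\|\partial_\theta H\|,\ \|\partial_{\bar\tau}H\|&\le1.1 &&\text{if } |\theta-c|\le r.\label{small}
\end{align}
For the remaining targets, the last term of \eqref{F} is a harmless perturbation.

\begin{lemma}\label{far}
Let $\nu\le\delta/100$, and let $\tau\in\T$ satisfy $|\tau-c|\ge r$. Then there is a harmonic Ritz value with $|\theta-c|<2r$. In particular, $d(\tau)<3\nu$.
\end{lemma}

\begin{proof}
On the disc $|\theta-c|\le2r$ we have $|\theta|\le\sqrt5\nu$ by \eqref{rc}. Thus $\omega\le0.23$ and $\|H-I\|\le0.3$. On the boundary circle,
\[
|p(\theta)^*(H-I)p(\tau)|\le0.3\cdot\sqrt5\,r\cdot\sqrt2\,|\tau-c|<r|\tau-c|\le\big|r^2+(\theta-c)\overline{(\tau-c)}\big| .
\]
The affine function on the right vanishes at distance $r^2/|\tau-c|\le r$ from $c$. By Rouch\'e's theorem, $F(\cdot,\tau)$ has a zero inside the circle.
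\end{proof}

Next we show that, for targets in $\T$, an accurate harmonic Ritz value always comes with an accurate vector.

\begin{lemma}\label{vec}
Let $\tau\in\T$, and let $(\theta,\widetilde x)$ be a harmonic Ritz pair with $|\theta-\lambda|\le\delta/4$. Then
\[
\tan\angle(x,\widetilde x)\le\frac{\sqrt{2\eta^2+|\theta-c|^2}}{\delta}\le\frac{|\theta-\lambda|+\sqrt2\,\nu}{\delta}.
\]
\end{lemma}

\begin{proof}
Write $\widetilde x=y(q)$, and recall that $\|G-I\|\le1/2$. If $b^*q=0$, then \eqref{rank1} gives $q^*Gq+|a^*q|^2=0$, which is impossible. So we may assume $b^*q=1$. Then $q=q_0+v$ with $v\perp b$. Put $s=a^*v$ and multiply \eqref{rank1} by $v^*$ to get
\[
v^*Gv+v^*(G-I)q_0+|s|^2+\bar s(\theta-c)=0 .
\]
Taking real parts,
\[
\tfrac12\|v\|^2\le\tfrac12\|v\|\eta+|s||\theta-c|-|s|^2\le\tfrac14(\|v\|^2+\eta^2)+\tfrac14|\theta-c|^2 .
\]
Thus $\|q\|^2=\eta^2+\|v\|^2\le2\eta^2+|\theta-c|^2$, while $\tan\angle(x,\widetilde x)=\|TWq\|\le\|q\|$. The second inequality follows from the triangle inequality and $2\eta^2+|c|^2\le2\nu^2$.
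\end{proof}

\section{On the convergence of harmonic Ritz values}

We can now prove the main result. The idea is to apply Theorem \ref{hur} to the quotient of the functions $F$ belonging to two targets.

\begin{theorem}\label{two}
Let $\nu\le\delta/100$. For any two distinct targets $\tau_1,\tau_2\in\T$,
\begin{equation}\label{main}
\min\Big\{d(\tau_1),\ d(\tau_2),\ \frac\delta4\Big\}\le3\nu+16\Big(1+\frac{20\nu}{\delta}\Big)\frac{\nu^2}{|\tau_1-\tau_2|}.
\end{equation}
Consequently, for $3\nu<\rho\le\delta/4$,
\begin{equation}\label{diam}
\diam E_\rho\le16\Big(1+\frac{20\nu}{\delta}\Big)\frac{\nu^2}{\rho-3\nu}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ denote the left-hand side of \eqref{main}. We may assume $\rho>3\nu$. By Lemma \ref{far}, both targets lie in the disc $|\tau-c|\le r$, and so does the segment between them. The functions $F_j=F(\cdot,\tau_j)$ have no zeros in $|\theta|<\rho$. Their divided difference is
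\[
\Delta(\theta):=\frac{F_1(\theta)-F_2(\theta)}{\bar\tau_1-\bar\tau_2}=p(\theta)^*k(\theta),\qquad
k(\theta)=\int_0^1\big[He_2+(\partial_{\bar\tau}H)p(\tau)\big]_{\tau=\tau_2+s(\tau_1-\tau_2)}\,ds .
\]
The vector $k$ is holomorphic in $\theta$. By \eqref{mid} and \eqref{small},
\begin{equation}\label{kb}
\|k(\theta)-e_2\|\le\tfrac12\quad(|\theta|\le\tfrac14),\qquad
\|k(\theta)-e_2\|\le5\nu\quad(|\theta-c|\le r).
\end{equation}

We first count the zeros of $\Delta$. We have
\begin{equation}\label{Db}
\Delta(\theta)-(\theta-c)=p(\theta)^*(k(\theta)-e_2).
\end{equation}
If $|\theta|\le1/4$ and $|\theta-c|\ge r$, the right-hand side has modulus at most $|\theta-c|/\sqrt2$, so $\Delta(\theta)\ne0$. Rouch\'e's theorem on the circle $|\theta-c|=r$ now shows that $\Delta$ has exactly one zero $\theta_0$ in $|\theta|\le1/4$. It satisfies $|\theta_0-c|<r$, and hence $|\theta_0|\le\sqrt2\nu$.

Next we estimate $\Delta'$ and $F_2$ at $\theta_0$. By \eqref{kb} and \eqref{Db}, $|\theta_0-c|\le5\nu\|p(\theta_0)\|$. Since $\|p(\theta_0)\|^2=r^2+|\theta_0-c|^2$, this gives
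\[
\|p(\theta_0)\|\le1.01r,\qquad|\theta_0-c|\le5.05\nu r .
\]
Cauchy's estimate for $k-e_2$ gives $\|k'(\theta_0)\|\le\frac12(\frac14-\sqrt2\nu)^{-1}\le2.2$. Therefore
\[
|\Delta'(\theta_0)|=|e_2^*k(\theta_0)+p(\theta_0)^*k'(\theta_0)|\ge1-8\nu .
\]
By \eqref{F} and \eqref{small},
\[
|F_2(\theta_0)|\le r^2+5.05\nu r^2+3\nu\cdot1.01r\cdot\sqrt2r\le(1+10\nu)r^2 .
\]

Finally, consider
\[
h(\theta)=1-\frac{F_1(\theta)}{F_2(\theta)}=-(\bar\tau_1-\bar\tau_2)\frac{\Delta(\theta)}{F_2(\theta)} .
\]
In $|\theta|<\rho$ this function is holomorphic, omits $1$, and vanishes only at $\theta_0$. Theorem \ref{hur}, applied to $z\mapsto h(\theta_0+(\rho-3\nu)z)$, yields
\[
(\rho-3\nu)\,|\tau_1-\tau_2|\,\frac{1-8\nu}{(1+10\nu)r^2}\le16 .
\]
Since $r\le\nu$, and $(1+10\nu)/(1-8\nu)\le1+20\nu$ for $\nu\le1/100$, this proves \eqref{main}. Applying \eqref{main} to two points of $E_\rho$ gives \eqref{diam}.
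\end{proof}

Theorem \ref{two} and Lemma \ref{vec} give a convergence result with no lower bound on the distance from either target to $\lambda$.

\begin{cor}\label{cortwo}
Fix $A$. Consider a sequence of subspaces with $\eps\to0$ and targets $\tau_1,\tau_2\in\T$ with $|\tau_1-\tau_2|/\eps^2\to\infty$. Eventually, for each subspace, at least one of the two targets has a harmonic Ritz pair with
\[
|\theta-\lambda|+\tan\angle(x,\widetilde x)=O\Big(\eps+\frac{\eps^2}{|\tau_1-\tau_2|}\Big)\longrightarrow0 .
\]
\end{cor}

\begin{rem}
If both targets tend to $\lambda$, a convergent pair can be selected without knowing $\lambda$: among the pairs for both targets, take one whose value is closest to its own target. One may also perturb a single target at random. If $\tau$ is uniformly distributed on a disc of radius $s$ inside $\T$, the isodiametric inequality bounds the probability of $\tau\in E_\rho$ by $(\diam E_\rho)^2/(4s^2)$. For fixed $A$ and $\rho$, this is $O(\eps^4/s^2)$.
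\end{rem}

We turn to the position of the blind spot.

\begin{theorem}\label{loc}
Let $\nu\le\delta/100$ and $3\nu\le\rho\le\delta/4$. Then every $\tau\in E_\rho$ satisfies
\begin{equation}\label{locb}
|\tau-c|\le\frac{4\nu^2}{\rho}\log\frac{2\rho}{\nu}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{far}, $|\tau-c|\le r$. Since $|c|\le\rho/3$, the function $f=F(\cdot,\tau)$ has no zeros in $|\theta-c|<2\rho/3$. On this disc $\|p(\theta)\|\le\sqrt5\rho/3$, so \eqref{mid} gives $|f|\le1.5\rho r$. By \eqref{F} and \eqref{small}, $|f(c)-r^2|\le0.05r^2$. Hence the branch of $\log(f/f(c))$ that vanishes at $c$ has real part at most $\log(2\rho/r)$.

Carath\'eodory's inequality states that $|u'(0)|\le2M/s$ if $u$ is holomorphic in $|z|<s$ with $u(0)=0$ and $\re u\le M$. It gives
\[
|f'(c)|\le\frac{3.15\,r^2}{\rho}\log\frac{2\rho}{r}\le\frac{3.15\,\nu^2}{\rho}\log\frac{2\rho}{\nu},
\]
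because $r^2\log(2\rho/r)$ increases for $0<r\le\rho/3$. On the other hand,
\[
f'(c)=e_2^*Hp(\tau)+re_1^*(\partial_\theta H)p(\tau),
\]
so \eqref{small} gives $|f'(c)-\overline{(\tau-c)}|\le(3\nu+1.1r)\sqrt2r\le5.8\nu^2$. Since $\rho^{-1}\log(2\rho/\nu)\ge4\log6$, the last quantity is at most $0.81\,\nu^2\rho^{-1}\log(2\rho/\nu)$. Adding the two estimates proves \eqref{locb}.
\end{proof}

This determines how far a \emph{single} target in $\T$ must be from $\lambda$ to work for all subspaces.

\begin{cor}\label{thr}
Fix $A$, and consider sequences of subspaces with $\eps\to0$ and targets $\tau\in\T$.
\begin{itemize}
\item[(a)] If $\liminf|\tau-\lambda|/\eta>\sqrt{\chi^2-1}$, then $d(\tau)=O(\eps)$.
\item[(b)] If $\chi>1$, there is a sequence with $|\tau-\lambda|/\eta\to\sqrt{\chi^2-1}$ and $d(\tau)=\infty$.
\item[(c)] If $\chi=1$, then $d(\tau)\to0$ if and only if $|\tau-\lambda|/\eps^2\to\infty$.
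\end{itemize}
\end{cor}

\begin{proof}
(a) By \eqref{rc}, there is $\gamma>0$ such that eventually $|\tau-c|\ge\gamma\nu$. Choose $L\ge3$ with $4L^{-1}\log(2L)<\gamma$. Theorem \ref{loc} with $\rho=L\nu$ shows that eventually $d(\tau)<L\nu$.

(b) Let $\K$ be spanned by $y=x+tXTT^*w$, with $t\downarrow0$, and take $\tau=y^*Ay/y^*y$. Then $\eta=t\sqrt{\chi^2-1}$, $\tau=t(\chi^2-1)+O(t^2)$, and $B=0$.

(c) Here $a=0$ and $F=\eta^2+\theta\bar\tau\psi$, where $\psi=e_2^*He_2$. Let $|\theta|\le1/4$. Then $|\psi|\le2$. Also, $v=He_2$ satisfies $\|e_2-v\|=\|(H^{-1}-I)v\|<\|v\|$, which means $\re\psi>1/2$. The first bound shows that every zero in $|\theta|\le1/4$ has $|\theta||\tau|\ge\eta^2/2$. The second, with Rouch\'e's theorem, gives a zero in $|\theta|<2\eta^2/|\tau|$ whenever this radius is at most $1/4$.
\end{proof}

The threshold in (a) and (b) concerns the worst subspace. For a given subspace, $\lambda$ itself may be a good target.

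\begin{example}\label{ex}
Take the matrix and the subspace of \cite[Example 1]{Wu}:
\[
A=\begin{bmatrix}2&2&3\\0&1&4\\0&6&6\end{bmatrix},\qquad \K=\spn\{(1,0,t)^T,\ (0,1,0)^T\},\qquad\lambda=2,\quad t>0 .
\]
Here $y_0=(1,-20t/37,t)^T$ and $c=2+71t/37$. The cross product of the images of the two spanning vectors under $A-(2+z)I$ is
\[
N(z)=\big(t(28+3z-z^2),\ \ 6z-t(10+2z),\ \ z+z^2-t(11+3z)\big)^T .
\]
By the Cauchy--Binet formula, the harmonic Ritz values solve $N(\tau-2)^*N(\theta-2)=0$. As $t\to0$, the solutions near $\lambda$ are
\[
\theta=2+\tfrac{1005}{71}\,t+O(t^2)\quad\text{for }\tau=\lambda,\qquad
\theta=2\pm\sqrt{\tfrac{287}{3}\,t}+O(t)\quad\text{for }\tau=c .
\]
For $t=10^{-6}$, as in \cite{Wu}, the target $\tau=\lambda$ gives an error of about $1.4\times10^{-5}$, although $A-\tau I$ is singular. Moving the target by $1.9\times10^{-6}$, to $c$, raises the error to about $10^{-2}$.
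\end{example}

\section{On the sharpness of the bounds}\label{secsharp}

Formula \eqref{one} suggests the constant $2$ in \eqref{diam} and no logarithm in \eqref{locb}. Both suggestions are false, even when $\chi$ is arbitrarily close to $1$.

\begin{theorem}\label{sharp}
Fix $\chi>1$, and consider matrices with $\lambda=0$, $\delta=1$ and this value of $\chi$.
\begin{itemize}
\item[(a)] For every $0<\rho\le1/4$ and $0<L<16$, there are such a matrix and subspaces of a fixed dimension, with $\nu\to0$, for which $\diam E_\rho\ge L\nu^2/\rho$.
\item[(b)] There are such matrices and subspaces of growing dimension, with $\nu\to0$, for which $E_{1/4}$ contains a target with $|\tau-c|\ge\frac23\nu^2\log(1/\nu)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that $\varphi/\chi^2$ can approximate any polynomial
\[
P(\theta)=1+\pi_1\theta+\dots+\pi_m\theta^m,\qquad m\ge2 .
\]
Put $\Gamma=1+\sum_j|\pi_j|$, $\alpha=\sqrt{\chi^2-1}$, and $g_j=\chi^2\pi_{j+1}/\alpha$ for $1\le j\le m-1$. Let $T$ be the cyclic shift $u_j\mapsto u_{j+1}$ on the standard basis of $\mathbb{C}^{m+3}$. Define $A$ by \eqref{schur} with $\lambda=0$, $R=T^{-1}$ and $w=-\alpha R^*u_1$. It has the required $\delta$ and $\chi$. Let $f_0,\dots,f_{m-1}$ be the standard basis of $\mathbb{C}^m$. For $t>0$, define $\K$ by \eqref{param} with
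\[
W=[\,u_{m+2},\ \ u_1+tg_1u_{m+1},\ \dots,\ u_{m-1}+tg_{m-1}u_{m+1}\,],\qquad b=f_0/t .
\]
Then $a=\alpha f_1$. The first column of $W$ is a unit vector orthogonal to the others, so the minimizer in \eqref{eta} is $y(tf_0)$. Hence $\eta=t$, $\nu=\chi t$ and $c=0$.

Let $Z$ be the lower shift matrix of order $m-1$. Direct multiplication gives
\[
G(\theta,0)=G_0+\diag(0,\,t^2\bar gg^T),\qquad G_0=\begin{bmatrix}1&-t\theta g^T\\0&I-\theta Z\end{bmatrix},
\]
and
\[
G_0^{-1}f_0=f_0,\qquad G_0^{-1}f_1=t\Big(\sum_{j=1}^{m-1}g_j\theta^j\Big)f_0+\sum_{j=1}^{m-1}\theta^{j-1}f_j .
\]
For $0\le s\le16/\rho$, define the target $\tau_s$ by $\bar\tau_s=\nu^2(\pi_1-s)$. Then
\[
1+(a+\bar\theta b)^*G_0^{-1}(a+\bar\tau_sb)=\chi^2+\alpha\sum_{j=1}^{m-1}g_j\theta^{j+1}+\frac{\theta\bar\tau_s}{t^2}=\chi^2\big(P(\theta)-s\theta\big).
\]
Suppose that $t\Gamma$ is sufficiently small and $|\theta|\le1/4$. Then $\tau_s\in\T$ and, with constants depending only on $\chi$ and $\rho$,
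\begin{gather*}
\|G_0^{-1}\|=O(1),\qquad\|G(\theta,\tau_s)-G_0\|=O(t^2\Gamma^2),\\
\|a+\bar\theta b\|=O(1/t),\qquad\|a+\bar\tau_sb\|=O(1).
\end{gather*}
Thus $G(\theta,\tau_s)$ is nonsingular, and
\begin{equation}\label{approx}
\varphi(\theta,\tau_s)=\chi^2\big(P(\theta)-s\theta\big)+O(t\Gamma^2).
\end{equation}

(a) Let $\Phi(z)=16z/J(z)$. Then $\Phi(0)=1$, and both $\Phi(z)$ and $\Phi(z)-16z=\Phi(z)(1-J(z))$ are holomorphic and zero-free in $|z|<1$. Let $P$ be a Taylor polynomial of $\Phi(L\theta/(16\rho))$. Since $L<16$, we can take its degree so large that neither $P(\theta)$ nor $P(\theta)-L\theta/\rho$ vanishes in $|\theta|\le\rho$. By \eqref{approx} and Lemma \ref{sec}, both $\tau_0$ and $\tau_{L/\rho}$ belong to $E_\rho$ for all small $t$. Their distance is $L\nu^2/\rho$.

(b) Take $\rho=1/4$, $P(\theta)=(1+2\theta)^m$ and $t=20^{-m}$. Then $|P|\ge2^{-m}$ in $|\theta|\le1/4$, while $t\Gamma^2=(9/20)^m=o(2^{-m})$. For large $m$, \eqref{approx} shows that $\tau_0=2m\nu^2$ belongs to $E_{1/4}$. Finally, $\log(1/\nu)\le m\log20<3m$.
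\end{proof}

\section{On the convergence of harmonic Ritz vectors}

For a target in the blind spot, a harmonic Ritz vector may be accurate although its harmonic Ritz value is not. We now find all matrices for which such a vector is guaranteed to exist. The positive direction rests on a trace identity.

\begin{lemma}\label{trace}
Let $A$ be normal with its spectrum on a circle or a line. For every complex $\tau$ such that $C$ is nonsingular, some unit harmonic Ritz vector satisfies
\[
\|(A-\tau I)\widetilde x\|\le\sqrt m\ \sigma_{\min}\big((A-\tau I)V\big).
\]
\end{lemma}

\begin{proof}
Write the circle or line as
\[
\beta_2|z-\tau|^2+\beta_1\overline{(z-\tau)}+\bar\beta_1(z-\tau)+\beta_0=0,
\]
where $\beta_0,\beta_2$ are real and $|\beta_1|^2>\beta_0\beta_2$. By the spectral theorem, $\beta_2C+\beta_1B+\bar\beta_1B^*+\beta_0I=0$. Hence $D=C^{-1/2}BC^{-1/2}$ satisfies
\begin{equation}\label{circ}
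\beta_0C^{-1}=-\beta_2I-\beta_1D-\bar\beta_1D^* .
\end{equation}
List the eigenvalues $\mu_1,\dots,\mu_m$ of $D$ with algebraic multiplicity, and choose unit eigenvectors $v_j$, allowing repetitions. If $\beta_0\ne0$, then \eqref{circ} gives
\[
\beta_0\sum_jv_j^*C^{-1}v_j=-m\beta_2-2\re\Big(\beta_1\sum_j\mu_j\Big)=\beta_0\tr C^{-1}.
\]
If $\beta_0=0$, then $\beta_1\neq0$ and $D$ is normal by \eqref{circ}, so we can choose the $v_j$ orthonormal. In both cases $\sum_jv_j^*C^{-1}v_j=\tr C^{-1}$.

The harmonic Ritz vectors $y_j=VC^{-1/2}v_j$ satisfy $\|(A-\tau I)y_j\|=1$ and $\|y_j\|^2=v_j^*C^{-1}v_j$. One of them therefore has $\|y_j\|^2\ge\|C^{-1}\|/m$, which is the assertion.
\end{proof}

\begin{theorem}\label{char}
Let $n\ge3$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every sequence of subspaces and targets with $\eps\to0$ and $\tau\to\lambda$, there are harmonic Ritz vectors with $\angle(x,\widetilde x)\to0$.
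\item[(ii)] $A$ is normal, and its spectrum lies on a circle or a line.
\end{itemize}
If {\rm(ii)} holds and $\eta\le\delta/100$, then for every $\tau\in\T$ some harmonic Ritz vector satisfies
\begin{equation}\label{sqm}
\sin\angle(x,\widetilde x)\le3\sqrt m\,\eta/\delta .
\end{equation}
If {\rm(ii)} fails, there are two-dimensional subspaces with $\eps\to0$ and targets $\tau\to\lambda$ for which the only harmonic Ritz vector, up to scaling, is a fixed vector not parallel to $x$.
\end{theorem}

\begin{proof}
It suffices to prove the last two assertions.

\emph{Case 1: {\rm(ii)} holds.} Then $w=0$, $c=0$ and $r=\nu=\eta$. If $|\tau|\ge\eta$, Lemmas \ref{far} and \ref{vec} give a vector with $\tan\angle(x,\widetilde x)\le\sqrt6\,\eta$. Suppose that $|\tau|<\eta$. Since $\|Ay_0\|=\eta$ and $\|y_0\|\ge1$, we have $\sigma_{\min}((A-\tau I)V)\le2\eta$. The vector of Lemma \ref{trace} then satisfies
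\[
\sin\angle(x,\widetilde x)\le\|RX^*\widetilde x\|=\|A\widetilde x\|\le2\sqrt m\,\eta+\eta .
\]
This proves \eqref{sqm}.

\emph{Case 2: $A$ is not normal.} There is an eigenpair $(\lambda',y)$ with $\lambda'\ne\lambda$, $\|y\|=1$ and $(A-\lambda'I)^*y\ne0$. Otherwise, the eigenvectors for the eigenvalues other than $\lambda$ would span a reducing subspace on which $A$ is normal. Its orthogonal complement would carry only the simple eigenvalue $\lambda$, and $A$ would be normal.

Let $A'$ be the compression of $A$ to $y^\perp$, and let $x'$ be the normalized projection of $x$ onto $y^\perp$. Then $(\lambda,x')$ is a simple eigenpair of $A'$. Since $n-1\ge2$, the eigenvectors of $A'$ lie in finitely many proper subspaces of $y^\perp$. The equation $y^*Av=0$ also defines a proper subspace of $y^\perp$, because $(A-\lambda'I)^*y$ is a nonzero vector in $y^\perp$. Choose unit vectors $v\in y^\perp$ outside all these subspaces, with $v\to x'$, and put
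\[
\K=\spn\{y,v\},\qquad\sigma=v^*A'v,\qquad\beta=\|A'v-\sigma v\|^2>0,\qquad\tau=\sigma-\frac{\beta}{\overline{\lambda'-\sigma}} .
\]
Then $0<\eps\to0$ and $\tau\to\lambda$. Use the basis $y,v$ for $\K$ and the basis $y,(A'-\tau I)v$ for $(A-\tau I)\K$. In these bases, \eqref{pg} has the matrix
\[
\begin{bmatrix}\lambda'-\theta&y^*Av\\0&\beta+\overline{(\sigma-\tau)}(\sigma-\theta)\end{bmatrix}
=\begin{bmatrix}\lambda'-\theta&y^*Av\\0&\beta(\lambda'-\theta)/(\lambda'-\sigma)\end{bmatrix}.
\]
Both harmonic Ritz values equal $\lambda'$. Since $y^*Av\ne0$, the only harmonic Ritz vector is $y$.

\emph{Case 3: $A$ is normal, and its spectrum lies on no circle or line.} The map $z\mapsto1/z$ takes lines to circles or lines through $\lambda=0$. So the normal matrix $T$ has three noncollinear eigenvalues $t_1,t_2,t_3$, with orthonormal eigenvectors $u_1,u_2,u_3$. We compress $T$ to a Jordan block, using the classical link between compressions and inscribed ellipses \cite{Wil}. Let $\zeta$ be the incenter of the triangle $t_1t_2t_3$. The numbers
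\[
\gamma_j=\frac{(t_j-\zeta)^2}{\prod_{i\ne j}(t_j-t_i)}
\]
are positive, because $\zeta$ lies on each angle bisector. Lagrange interpolation gives
\[
\sum_j\gamma_j\prod_{i\ne j}(z-t_i)=(z-\zeta)^2,
\]
and in particular $\sum_j\gamma_j=1$. Put $u=\sum_j\sqrt{\gamma_j}\,u_j$. Let $W$ be an orthonormal basis of the orthogonal complement of $u$ in $\spn\{u_1,u_2,u_3\}$, and let $M=W^*TW$. By Cramer's rule,
\[
\det(zI-M)=u^*(zI-T)^{-1}u\ \prod_{i=1}^3(z-t_i)=(z-\zeta)^2 .
\]
Moreover, $M\ne\zeta I$. Otherwise $T-\zeta I$, which is injective on $\spn\{u_1,u_2,u_3\}$, would map the range of $W$ into $\spn\{u\}$. So $M$ has a single eigenvector $q_1$, up to scaling.

Define $\K$ by \eqref{param} with $b\perp q_1$ and $\|b\|\to\infty$, so that $\eta\to0$. Take $\tau=0$. Since $Ay(q)=XWq$, problem \eqref{pencil} in the coordinates \eqref{param} is $Mq=\mu q$. The only harmonic Ritz vector is thus $y(q_1)=XTWq_1$, which is orthogonal to $x$.
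\end{proof}

\begin{rem}
The choice $\tau=\lambda$ in Case 3 is not essential. For a fixed subspace, limits of unit harmonic Ritz vectors as $\tau\to\lambda$ are harmonic Ritz vectors for the target $\lambda$. So (i) also fails along targets $\tau\ne\lambda$ that approach $\lambda$ fast enough.

The factor $\sqrt m$ in \eqref{sqm} is needed. Let $A=\diag(0,\lambda_1,\dots,\lambda_m)$ with distinct $\lambda_j\in[1,2]$ and eigenvectors $x,u_1,\dots,u_m$. Take $\tau=0$ and $\K=\spn\{x+su_j:1\le j\le m\}$ with small $s>0$. The harmonic Ritz vectors are the vectors $x+su_j$, and each has $\tan\angle(x,\widetilde x)=s=\sqrt m\,\eps\ge\sqrt m\,\eta/(2\delta)$.
\end{rem}

\section{Conclusion}

We have examined the targets that the uniform separation condition leaves out. For a fixed matrix, a simple eigenvalue $\lambda$, targets within $\delta/5$ of $\lambda$, and $\eps\to0$, each of the following conditions yields a convergent harmonic Ritz pair:
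\begin{itemize}
\item[(i)] two targets are tried, and $|\tau_1-\tau_2|/\eps^2\to\infty$;
\item[(ii)] one target is used, and $\liminf|\tau-\lambda|/\eta>\sqrt{\chi^2-1}$;
\item[(iii)] one target is used, $\chi=1$, and $|\tau-\lambda|/\eps^2\to\infty$.
\end{itemize}
The order $\eps^2$ in (i) and the threshold in (ii) cannot be improved in general. When $\chi=1$, the condition in (iii) is also necessary. If only the vector is wanted and $n\ge3$, no separation from $\lambda$ is needed precisely when $A$ is normal with its spectrum on a circle or a line. This class includes Hermitian, skew-Hermitian and unitary matrices.

All of these statements concern exact arithmetic. The examples that approach the constant $16$ use subspaces of increasing dimension, and we have not determined the best constant for a given $m$.

\end{document}
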